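# Short Proofs for Ξ-Variational Inference via Rényi Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Ξ-variational inference (Ξ-VI) approximates a posterior while penalizing dependence among the coordinates. Wu and Blei analyze it using entropic optimal transport, nonlinear large deviations, and Γ-convergence. We derive their asymptotic theory from one elementary identity, which makes the Ξ-variational posterior a geometric mean of the exact posterior and its Rényi projection onto product distributions. The general high-dimensional mean-field guarantee then takes a few lines. It comes with explicit constants and needs only one of the original four conditions. The same identity yields the linear-model theorem and the Bernstein–von Mises theorem in full. One published assertion, the Bayes-optimal half of the general high-dimensional theorem, is false. We give a counterexample and prove a corrected statement.

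## 1. Introduction

Variational inference (VI) replaces a posterior $p(\theta)\propto e^{\ell(\theta)}\pi(\theta)$ on $\Theta\subseteq\mathbb R^D$ with a more tractable distribution. Here $\ell$ is the log likelihood and $\pi=\prod_i\pi_i$ is the prior. Mean-field VI requires the approximation to factorize. Wu and Blei (2026) turn this requirement into a penalty. For a density $r$ with marginals $r_i$ and a weight $\lambda\ge0$, they minimize

$$
F(r)=\mathrm{KL}(r\|p)+\lambda\,\Xi(r),\qquad \Xi(r)=\mathrm{KL}\Big(r\,\Big\|\prod_i r_i\Big).\tag{1.1}
$$

Throughout, $q$ is any minimizer and $m=\prod_iq_i$.

Their main high-dimensional result, Theorem 2, gives ranges of $\lambda$ in which $q$ behaves like a product distribution or like $p$. Their Theorem 4 is its counterpart for linear regression, and their Theorem 6 is a Bernstein–von Mises theorem in fixed dimension.

In this paper, we base all three on the formula

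$$
q\propto p^{1-\alpha}m^\alpha,\qquad \alpha=\frac{\lambda}{1+\lambda}.
$$

For example, the formula shows that the symmetrized KL divergence between $q$ and $m$ equals $(\mathbb E_q\ell-\mathbb E_m\ell)/(1+\lambda)$. One application of Marton's inequality then proves the general mean-field guarantee. This replaces the multimarginal structure theorem, the nonlinear large-deviation theorem, and the covering argument of the original proof.

We prove every assertion of the three theorems with one exception. **The second assertion of their Theorem 2 is false as stated.** We disprove it, and then establish it under a concentration hypothesis on $p$ that is weaker than the one their proof implicitly uses.

Section 2 presents the identity, and Section 3 gives the counterexample. Section 4 states the asymptotic results, and Section 5 discusses limitations. The proofs are in the appendices.

**Related Work.** The link between (1.1) and Rényi divergence is known in information theory. For two finite-valued variables, Lapidoth and Pfister (2016, Theorem 1, Properties 8 and 9) give the variational formula and the optimization over one factor, building on van Erven and Harremoës (2014, Theorem 30). Li and Turner (2016) study mean-field updates for Rényi VI. Our inequality (2.3) is an instance of the duality between entropy and Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin, 2009). Our contribution is to apply these ideas to the asymptotics of Ξ-VI.

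In growing dimension, Wu and Blei rely on the mean-field approximation theorems of Yan (2020) and Lacker et al. (2024). We need neither. Augeri (2019) also approaches mean-field approximation through transportation inequalities. Our counterexample is a form of mode collapse, which Sheng et al. (2025) analyze for mean-field VI.

In fixed dimension, Wang and Blei (2019) prove a variational Bernstein–von Mises theorem by Γ-convergence. Nguyen et al. (2026), following Ray and Szabó (2022), obtain tightness and consistency directly from a KL bound. We also compare objectives along subsequences. Our compactness comes from a pointwise bound on the marginals, which controls second moments as well.

## 2. Ξ-variational inference as a Rényi projection

When $\lambda=0$, we have $q=p$. For $\lambda>0$ and a product density $\mu$, set

$$
Z(\mu)=\int p^{1-\alpha}\mu^\alpha .
$$

Maximizing $Z$ is the same as minimizing a Rényi divergence between $\mu$ and $p$.

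**Proposition 1.** *Let $\lambda>0$. The product $m$ maximizes $Z$, and*

$$
q=p^{1-\alpha}m^\alpha/Z(m),\qquad Z(m)=e^{-F(q)/(1+\lambda)}.\tag{2.1}
$$

*With $k_i(\theta_i)=\int p^{1-\alpha}\prod_{j\ne i}q_j^\alpha\,d\theta_{-i}$, the marginals satisfy*

$$
q_i=\big(k_i/Z(m)\big)^{1+\lambda}\le e^{F(q)}p_i .\tag{2.2}
$$

*For all bounded measurable functions $g_1,\dots,g_D$,*

$$
\log\mathbb E_q\,e^{\sum_i g_i(\theta_i)}\le\alpha\sum_i\log\mathbb E_{q_i}e^{g_i/\alpha}.\tag{2.3}
$$

The proposition holds for any density $p$. A minimizer exists because $\mathrm{KL}(\cdot\|p)$ has weakly compact sublevel sets and $\Xi$ is lower semicontinuous. By (2.2), every minimizer has finite second moments when $p$ does. Restricting (1.1) to such distributions, as Wu and Blei do, therefore gives the same solutions.

## 3. Example: A Bimodal Posterior

Let $\Theta=[-1,1]^D$. For a 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$, write

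$$
f(\theta)=\frac1D\sum_{i=1}^D\psi(\theta_i).
$$

The second assertion of Wu and Blei's Theorem 2 is that, for $C^2$ log likelihoods and log priors, and uniformly in the data,

$$
\lambda_n\,\Xi(p)=o(D)\quad\Longrightarrow\quad\mathbb E_q\big(f-\mathbb E_pf\big)^2\to0.\tag{3.1}
$$

**Proposition 2.** *Take the uniform prior, $\psi(x)=x$, and $n=30D$ independent Bernoulli observations with success probability $\frac14+\frac12f(\theta)^2$. Every sequence $\lambda_n\to0$ satisfies the hypothesis of (3.1), uniformly in the data. Yet whenever at least two thirds of the observations are successes,*

$$
\mathbb E_q\big(f-\mathbb E_pf\big)^2\ge\tfrac14-o(1).
$$

*If also $\lambda_nD\to\infty$, then $|\mathbb E_qf-\mathbb E_pf|\ge\frac12-o(1)$.*

Such data have probability tending to one under $\theta_0=(0.95,\dots,0.95)$. The last claim shows that (3.1) fails even for first moments.

The published proof infers from the support $[-1,1]^D$ that $\ell^1$-Lipschitz functions are sub-Gaussian with variance proxy $O(D)$. This holds for product distributions but fails for general posteriors.

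## 4. Asymptotic Theory

We write $a_n\succ b_n$ when $b_n=o(a_n)$. The distance $W_1$ uses the $\ell^1$ norm, and $W_2$ uses the Euclidean norm $|\cdot|$.

### 4.1 Guarantees with Growing Dimension

Here $\Theta=[-1,1]^D$, $\log\pi\in C^2(\Theta)$, and $D\to\infty$ with $n$. The statistic $f$ is as in Section 3. Asymptotic hypotheses and conclusions are uniform in the data.

**General Case.** Let $b_i=\sup_\Theta\partial_i\ell-\inf_\Theta\partial_i\ell$. Our main theorem is nonasymptotic.

**Theorem 3.** *Let $\ell\in C^1(\Theta)$.*

*(a) For every $\lambda>0$,*

$$
\mathrm{KL}(q\|m)+\mathrm{KL}(m\|q)\le\frac{|b|^2}{2(1+\lambda)^2},\qquad W_1(q,m)\le\frac{\sqrt D\,|b|}{1+\lambda},\tag{4.1}
$$

$$
\mathbb E_qf=\mathbb E_mf,\qquad \mathbb E_q\big(f-\mathbb E_mf\big)^2\le\frac{1+1/\lambda}{D}.\tag{4.2}
$$

*(b) For every $\lambda\ge0$ and $\varepsilon>0$, with $A_\varepsilon=\{|f-\mathbb E_pf|>\varepsilon\}$,*

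$$
\mathbb E_q\big(f-\mathbb E_pf\big)^2\le\varepsilon^2+\frac{4\,(\lambda\,\Xi(p)+\log2)}{\log(1/p(A_\varepsilon))}.
$$

*Hence (3.1) holds if, for each $\varepsilon>0$, there is $c_\varepsilon>0$ with $p(A_\varepsilon)\le2e^{-c_\varepsilon D}$.*

The first assertion of Wu and Blei's Theorem 2 assumes that $\lambda_n$ dominates four quantities, one of which is $|b|/\sqrt D$. It concludes that $\mathbb E_qf-\mathbb E_\mu f\to0$ for some product $\mu$. As printed, this is immediate with $\mu=m$.

The substance of their proof is the stronger claim that $\mathrm{KL}(\mu\|q)$ and $W_1(q,\mu)$ are $o(D)$. Equation (4.1) gives both under $\lambda_n\succ|b|/\sqrt D$ alone. Equation (4.2) adds mean-square convergence whenever $\lambda_nD\to\infty$, for any likelihood.

**High-Dimensional Linear Model.** Let $y\sim N(X\theta,\sigma^2I_n)$ with $\sigma$ fixed. Let $B=\sigma^{-2}X^\top X$ have off-diagonal part $B_{\rm off}$, and set

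$$
L=\sqrt{\operatorname{tr}B_{\rm off}^2},\qquad T=\operatorname{tr}\operatorname{Cov}_p(B_{\rm off}\theta).
$$

**Theorem 4** (Wu and Blei, Theorem 4). *Suppose $\nabla^2\log\pi\preceq-\kappa_1I$ and $X^\top X\succeq\kappa_2I$ for constants $\kappa_1\ge0$ and $\kappa_2>0$.*

1. *If $\lambda_n\succ L$, then $W_2(q,\mu_n)\to0$ for some product distributions $\mu_n$.*
2. *If $\lambda_n\succ L/\sqrt D$, then $\mathbb E_q(f-\mathbb E_mf)^2\to0$.*
3. *If $\lambda_nT\to0$, then $W_2(q,p)\to0$.*
4. *If $\lambda_nT=o(D)$, then $\mathbb E_q(f-\mathbb E_pf)^2\to0$.*

The original thresholds in the last two regimes carry the constant factor $\kappa_1+\kappa_2$, which does not change them.

### 4.2 Normal Limits in Finite Dimension

Now $D$ is fixed. The observations are i.i.d. from $P_{\theta_0}$, where $\theta_0$ is an interior point of a Borel set $\Theta$. We write $\ell_n$ for the log likelihood of $n$ observations.

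**Assumption 1** (Prior). The prior density is continuous and positive at $\theta_0$. For some sample size $n_0$, the posterior is almost surely proper with a finite second moment.

**Assumption 2** (Tests). For each $\varepsilon>0$, some tests $\phi_n$ satisfy $\mathbb E_{\theta_0}\phi_n\to0$ and $\sup_{|\theta-\theta_0|\ge\varepsilon}\mathbb E_\theta(1-\phi_n)\to0$.

**Assumption 3** (Local asymptotic normality, LAN). There are positive diagonal matrices $\delta_n\to0$, a symmetric nonsingular matrix $V$, and vectors $\Delta_n=O_P(1)$ such that, uniformly for $u$ in compact sets,

$$
\ell_n(\theta_0+\delta_nu)-\ell_n(\theta_0)=u^\top V\Delta_n-\tfrac12u^\top Vu+o_P(1).
$$

These are Wu and Blei's assumptions, with less required of the prior. Let $\tilde p_n$ and $\tilde q_n$ be the laws of $h=\delta_n^{-1}(\theta-\theta_0)-\Delta_n$ under $p$ and $q$. Write $\gamma=N(0,V^{-1})$ and adopt the convention $0\cdot\infty=0$.

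**Theorem 5** (Bernstein–von Mises; Wu and Blei, Theorem 6). *Suppose Assumptions 1–3 hold and $\lambda_n\to\lambda\in[0,\infty]$. Then*

$$
G(r)=\mathrm{KL}(r\|\gamma)+\lambda\,\Xi(r)
$$

*has a unique minimizer $\gamma_\lambda$, which is Gaussian, and $W_2(\tilde q_n,\gamma_\lambda)\to0$ in $P_{\theta_0}$-probability. The limit is $N(0,V^{-1})$ when $\lambda=0$ and $N(0,(V_{\rm diag})^{-1})$ when $\lambda=\infty$.*

## 5. Discussion

Each part of Proposition 1 has a distinct role. Equation (2.1) bounds the dependence in $q$, equation (2.2) controls its marginals, and equation (2.3) gives concentration of averages.

Our results concern exact minimizers, and they do not cover the one-step Sinkhorn correction that Wu and Blei use in computation. The concentration condition in Theorem 3(b) is sufficient and cannot simply be dropped. We do not claim that it is necessary for every model.

## References

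- F. Augeri. A transportation approach to the mean-field approximation. arXiv:1903.08021, 2019.
- S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10, 2000.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.
- D. Lacker, S. Mukherjee, and L. C. Yeung. Mean field approximations via log-concavity. *International Mathematics Research Notices*, 2024.
- A. Lapidoth and C. Pfister. Two measures of dependence. arXiv:1607.02330, 2016.
- Y. Li and R. E. Turner. Rényi divergence variational inference. arXiv:1602.02311, 2016.
- C. C. Margossian, L. Pillaud-Vivien, and L. K. Saul. Variational inference for uncertainty quantification: an analysis of trade-offs. arXiv:2403.13748, 2024.
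- H. D. Nguyen, J. Westerhout, T. Guilmeau, and J. Arbel. Consistency of variational approximations under bounded Kullback–Leibler divergence. arXiv:2606.13230, 2026.
- K. Ray and B. Szabó. Variational Bayes for high-dimensional linear regression with sparse priors. *Journal of the American Statistical Association*, 117, 2022.
- S. Sheng, B. Wu, and A. González-Sanz. Mode collapse of mean-field variational inference. arXiv:2510.17063, 2025.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60, 2014.
- Y. Wang and D. M. Blei. Frequentist consistency of variational Bayes. *Journal of the American Statistical Association*, 114, 2019.
- B. Wu and D. M. Blei. Extending mean-field variational inference via entropic regularization: theory and computation. *Journal of Machine Learning Research*, 27, 2026. arXiv:2404.09113.
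- J. Yan. Nonlinear large deviations: beyond the hypercube. *Annals of Applied Probability*, 30, 2020.

## Appendix A. Support Results

We use the following standard facts.

**Relative entropy.** KL divergence is jointly lower semicontinuous under weak convergence, so $\Xi$ is lower semicontinuous. For a product distribution $\mu$,

$$
\mathrm{KL}(r\|\mu)=\Xi(r)+\sum_i\mathrm{KL}(r_i\|\mu_i)\ge\Xi(r).\tag{A.1}
$$

The comparison $F(q)\le F(p)$ and data processing for an event $A$ give

$$
\mathrm{KL}(q\|p)\le\lambda\,\Xi(p),\qquad q(A)\log\frac1{p(A)}\le\mathrm{KL}(q\|p)+\log2.\tag{A.2}
$$

**Marton's inequality** (Boucheron et al., 2013, Section 8.1). This is the tensorized form of Pinsker's inequality. If $\mu$ is a product distribution, some coupling of $\theta\sim r$ and $\theta'\sim\mu$ satisfies

$$
\sum_i\Pr(\theta_i\ne\theta_i')^2\le\tfrac12\mathrm{KL}(r\|\mu).\tag{A.3}
$$

**Strong log-concavity** (Bobkov and Ledoux, 2000). Let $\mu\propto e^{-U}$ on a convex set, with $\nabla^2U\succeq cI$ and $c>0$. The Poincaré, Talagrand, and log-Sobolev inequalities state that

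$$
\operatorname{Var}_\mu g\le\frac1c\,\mathbb E_\mu|\nabla g|^2,\qquad \frac c2W_2^2(r,\mu)\le\mathrm{KL}(r\|\mu)\le\frac1{2c}\,\mathbb E_r\Big|\nabla\log\frac r\mu\Big|^2.\tag{A.4}
$$

We need (A.4) only for the linear model.

## Appendix B. Proofs of Sections 2 and 3

**Proof of Proposition 1.** For a product density $\mu$ with $Z(\mu)>0$, let $r_\mu=p^{1-\alpha}\mu^\alpha/Z(\mu)$. Collecting logarithms gives

$$
\mathrm{KL}(r\|p)+\lambda\,\mathrm{KL}(r\|\mu)=(1+\lambda)\big[\mathrm{KL}(r\|r_\mu)-\log Z(\mu)\big].
$$

Taking $r=r_\mu$ and using (A.1), we get

$$
F(q)\le F(r_\mu)\le-(1+\lambda)\log Z(\mu).
$$

Taking $(r,\mu)=(q,m)$ gives $F(q)=(1+\lambda)[\mathrm{KL}(q\|r_m)-\log Z(m)]$. Together these force $q=r_m$ and show that $m$ maximizes $Z$. This proves (2.1).

Next fix $\mu_j=q_j$ for $j\ne i$. Hölder's inequality gives

$$
k_i\le p_i^{1-\alpha},\qquad Z(\mu)=\int k_i\mu_i^\alpha\le\|k_i\|_{1+\lambda},
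$$

with equality in the second bound exactly when $\mu_i\propto k_i^{1+\lambda}$. Since $q_i$ attains the maximum, (2.2) follows.

Finally, (2.3) is the inequality $Z(\mu)\le Z(m)$ for $\mu_i\propto q_ie^{g_i/\alpha}$. ∎

**Proof of Proposition 2.** The success probability $t$ lies in $[\frac14,\frac34]$. Hence

$$
\Xi(p)\le\mathrm{KL}(p\|\pi)\le\sup\ell-\inf\ell\le30D\log3,
$$

which verifies the hypothesis. By symmetry, $\mathbb E_pf=0$.

On $A=\{|f|\le\frac12\}$, we have $t\le\frac38$, so $t^2(1-t)\le\frac{45}{512}$. On $[\frac34,1]^D$, which has prior mass $8^{-D}$, we have $t\in[\frac12,\frac34]$, so $t^2(1-t)\ge\frac{64}{512}$.

The likelihood ratio of a point in the first set to a point in the second decreases with the number of successes. It is therefore at most its value at $2n/3$ successes, which is at most $(45/64)^{n/3}$. Thus

$$
p(A)\le8^D(45/64)^{10D}\le e^{-D}.
$$

By (A.2), $q(A)\to0$, so $\mathbb E_qf^2\ge\frac14-o(1)$. If $\lambda_nD\to\infty$, then $\operatorname{Var}_qf\to0$ by (4.2), which gives the last claim. ∎

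## Appendix C. Proofs of Section 4

### Proofs of Section 4.1

**Proof of Theorem 3.** Let $S=\mathrm{KL}(q\|m)+\mathrm{KL}(m\|q)=(\mathbb E_q-\mathbb E_m)\log(q/m)$. By (2.1),

$$
(1+\lambda)\log(q/m)=\ell+\sum_i\log(\pi_i/q_i)+\text{const}.
$$

The summands are bounded by (2.2), since $\log p$ is bounded on the cube. Each has the same mean under $q$ and $m$. Therefore $(1+\lambda)S=\mathbb E_q\ell-\mathbb E_m\ell$.

Subtracting a linear function from $\ell$ leaves this difference unchanged, so we may assume $|\partial_i\ell|\le b_i/2$. Changing coordinate $i$ then changes $\ell$ by at most $b_i$. Under the coupling (A.3) of $q$ and $m$, the Cauchy–Schwarz inequality gives

$$
(1+\lambda)S\le\sum_ib_i\Pr(\theta_i\ne\theta_i')\le|b|\sqrt{S/2},\qquad W_1(q,m)\le2\sum_i\Pr(\theta_i\ne\theta_i')\le\sqrt{2DS}.
$$

This proves (4.1).

The equality in (4.2) holds because $q$ and $m$ have the same marginals. On $[-1,1]$, the range of $\psi$ has length at most 2. So (2.3) and Hoeffding's lemma give

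$$
\log\mathbb E_qe^{t(f-\mathbb E_qf)}\le\frac{t^2}{2\alpha D}.
$$

Letting $t\to0$ proves (4.2).

For (b), use $(f-\mathbb E_pf)^2\le\varepsilon^2+4\cdot\mathbf 1_{A_\varepsilon}$ and apply (A.2). ∎

For the linear model we need one lemma. Its log-Sobolev argument, and its use in regimes 3 and 4, follow Wu and Blei.

**Lemma 6.** *Let $r\propto\exp\big(-\frac12\theta^\top J\theta-\sum_iU_i(\theta_i)\big)$ on the cube, with $J$ symmetric and $U_i''\ge c>0$. Then some product distribution $\mu$ satisfies*

$$
\max\Big\{\Xi(r),\ \frac c2W_2^2(r,\mu)\Big\}\le\frac{\operatorname{tr}\operatorname{Cov}_r(J\theta)}{2c}.
$$

**Proof.** Take $\mu\propto\exp\big(-\theta^\top J\,\mathbb E_r\theta-\sum_iU_i(\theta_i)\big)$. Then $\nabla\log(r/\mu)=-J(\theta-\mathbb E_r\theta)$. Apply (A.1) and (A.4). ∎

**Proof of Theorem 4.** Write $\lambda=\lambda_n$ and $\kappa=\kappa_1+\kappa_2/\sigma^2$. The posterior is $\kappa$-strongly log-concave, so $T\le L^2/\kappa$ by (A.4). It has the form in Lemma 6, with $J=B_{\rm off}$ and $U_i''\ge B_{ii}+\kappa_1\ge\kappa$.

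*Regimes 3 and 4.* By (A.4), (A.2), and Lemma 6,

$$
W_2^2(q,p)\le2\lambda\,\Xi(p)/\kappa\le\lambda T/\kappa^2.
$$

Since $f$ is $D^{-1/2}$-Lipschitz, the triangle and Poincaré inequalities give

$$
\|f-\mathbb E_pf\|_{L^2(q)}\le D^{-1/2}\big(W_2(q,p)+\kappa^{-1/2}\big).
$$

Both claims follow.

*Regime 2.* When $\lambda\ge1$, use (4.2). When $\lambda<1$, we have $\lambda T\le L^2/\kappa=o(D)$, so regime 4 gives $\operatorname{Var}_qf\to0$.

*Regime 1.* By passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity. If it is bounded, then $L\to0$ and $T\to0$. Regime 3 and Lemma 6 for $p$ give the claim.

Suppose $\lambda\to\infty$. We show that the marginals of $q$ are strongly log-concave and then apply Lemma 6 to $q$. Set

$$
J=\frac{B_{\rm off}}{1+\lambda},\qquad Y=J(\theta-\mathbb E_q\theta),\qquad v_j=\operatorname{Var}_q\theta_j\le1,\qquad \tau_i^2=\sum_jJ_{ij}^2v_j.
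$$

Then $\alpha\to1$ and $\sum_i\tau_i^2\le\|J\|_F^2\to0$. Below, $n$ is large and $C$ denotes absolute constants.

By (2.3) and the bound $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb E_q\cosh(3Y_i)\le e^{9\tau_i^2/\alpha}$. Since $t^2e^{2|t|}\le C(\cosh3t-1)$,

$$
\mathbb E_q\big[Y_i^2e^{2|Y_i|}\big]\le C\tau_i^2.\tag{C.1}
$$

By (2.1), the law of $\theta_{-i}$ given $\theta_i=x$ is a fixed measure tilted by $e^{-xY_i}$. Changing the tilt and averaging over $\theta_i$ gives

$$
\mathbb E_q[Y_i^2\mid\theta_i=x]=\frac{\mathbb E_q[Y_i^2e^{(\theta_i-x)Y_i}]}{\mathbb E_q[e^{(\theta_i-x)Y_i}]}\le C\tau_i^2,
$$

because the denominator is at least $e^{-2\mathbb E_q|Y_i|}$ by Jensen's inequality. Differentiating (2.2) twice now yields

$$
(-\log q_i)''(x)=U_i''(x)-(1+\lambda)\operatorname{Var}_q(Y_i\mid\theta_i=x)\ge U_i''(x)-\eta_i,
$$

where $\eta_i=C(1+\lambda)^{-1}\sum_{j\ne i}B_{ij}^2v_j$.

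The Poincaré inequality gives $(B_{ii}-\eta_i)v_i\le1$, a bound that is trivial if $B_{ii}\le\eta_i$. With $N=\operatorname{diag}(v_1,\dots,v_D)$, it follows that

$$
\|B^{1/2}NB^{1/2}\|_{\rm op}=\|N^{1/2}BN^{1/2}\|_{\rm op}\le\max_iB_{ii}v_i+L\le1+\frac{CL^2}{1+\lambda}+L=o(\lambda).
$$

Therefore $\sum_jB_{ij}^2v_j=(BNB)_{ii}\le o(\lambda)B_{ii}$, uniformly in $i$ and $y$. Eventually $\eta_i\le B_{ii}/2$ for all $i$, and so $(-\log q_i)''\ge\kappa/2$.

By (2.1), $q$ has the form in Lemma 6 with this $J$ and $c=\kappa/2$. Finally, $\operatorname{tr}\operatorname{Cov}_q(J\theta)=\mathbb E_q|Y|^2\to0$ by (C.1). ∎

### Proofs of Section 4.2

We first prove two facts that the original argument takes for granted: uniqueness of the limiting minimizer and the normal approximation of the exact posterior.

**Lemma 7.** *If $V\succ0$, then $G$ has a unique minimizer $\gamma_\lambda$, of the form stated in Theorem 5.*

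Equation (C.2) below appears in Wu and Blei's Proposition 1, where the optimization is restricted to Gaussians. See also Margossian et al. (2024). The projection of scores is the standard device behind superadditivity of Fisher information.

**Proof.** The case $\lambda=0$ is clear. For $\lambda=\infty$, a product density $r$ with mean $a$ satisfies

$$
\mathrm{KL}(r\|\gamma)=\mathrm{KL}\big(r\,\|\,N(a,(V_{\rm diag})^{-1})\big)+\tfrac12a^\top Va+\text{const},
$$

which identifies the minimizer.

Let $0<\lambda<\infty$. The map $\Sigma\mapsto G(N(0,\Sigma))$ attains a minimum over $\Sigma\succ0$, since it dominates the coercive function $\mathrm{KL}(N(0,\Sigma)\|\gamma)$. Its first-order condition is

$$
\Sigma^{-1}=(1-\alpha)V+\alpha(\Sigma_{\rm diag})^{-1}.\tag{C.2}
$$

In particular, $\alpha\Sigma\prec\Sigma_{\rm diag}$.

Let $r$ be any minimizer of $G$, and apply Proposition 1 with $p=\gamma$. By (2.2), each $r_i$ is bounded, positive, and smooth, and

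$$
s_i:=(\log r_i)'=-\mathbb E_r[(Vh)_i\mid h_i]\in L^2(r_i).
$$

Put $u_i=s_i(h_i)+h_i/\Sigma_{ii}$. Equations (2.1) and (C.2) give $\Sigma\nabla\log r=\alpha\Sigma u-h$.

Since $\nabla r$ is integrable, $\mathbb E_r[\partial_j\log r\mid h_i]$ equals $s_i$ for $j=i$ and zero otherwise. Conditioning the $i$th coordinate on $h_i$ therefore gives $\Sigma_{ii}u_i=\alpha\,\mathbb E_r[(\Sigma u)_i\mid h_i]$. Multiply by $u_i$, integrate, and sum:

$$
\mathbb E_r\big[u^\top(\Sigma_{\rm diag}-\alpha\Sigma)u\big]=0.
$$

Hence $u=0$ and $r=N(0,\Sigma)$. ∎

**Lemma 8.** *Under Assumptions 1–3, $V\succ0$. Moreover, in probability and for every compact $K$,*

$$
\sup_K\big|\log(\tilde p_n/\gamma)\big|\to0,\qquad\int(1+|h|^2)\,|\tilde p_n-\gamma|\,dh\to0.\tag{C.3}
$$

This is the classical Bernstein–von Mises theorem with second moments, and it does not involve VI. We adapt Le Cam's testing argument (van der Vaart, 1998, Chapter 10) to cover general $\delta_n$.

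**Proof.** Translate so that $\theta_0=0$. Let $R_k(\theta)=e^{\ell_k(\theta)-\ell_k(0)}$. Expectations are under $P_{\theta_0}$, so $\mathbb ER_k(\theta)\le1$.

*Rates.* The variable $(R_k(t)R_k(-t))^{1/4}$ has second moment at most one. Its mean is $\rho(t)^k$ for some $\rho(t)\le1$. By LAN and uniform integrability,

$$
\rho(\delta_ku_k)^k\to e^{-u^\top Vu/4}\qquad\text{whenever }u_k\to u.
$$

Thus $V\succeq0$, and nonsingularity gives $V\succ0$.

Suppose $\delta_{k,ii}/\delta_{\lfloor k/2\rfloor,ii}\to0$ along a subsequence. Then $t=\delta_ke_i$ satisfies both $\rho(t)^{\lfloor k/2\rfloor}\to1$ and $\rho(t)^k\to e^{-V_{ii}/4}<1$, which is impossible. Hence $\delta_{\lfloor k/2\rfloor}\preceq\beta\delta_k$ for some $\beta>1$ and all $k\ge2$. In particular, $\|\delta_n^{-1}\|$ grows at most polynomially.

*Tests.* Call a set $A$ *$k$-separated* if some test $\phi$ on $k$ observations satisfies $\mathbb E\phi\le\frac1{16}$ and $\sup_{\theta\in A}\mathbb E[(1-\phi)R_k(\theta)]\le\frac1{16}$. The weight $H=\phi/4+4(1-\phi)$ then satisfies $\mathbb EH^{-1}\le\frac12$ and $\mathbb E[HR_k(\theta)]\le\frac12$ on $A$.

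Multiply these weights over $\lfloor n/k\rfloor$ disjoint blocks of observations. By Cauchy–Schwarz and Fubini, every finite measure $\nu$ satisfies

$$
\mathbb E\Big(\int_AR_n\,d\nu\Big)^{1/2}\le2^{-\lfloor n/k\rfloor}\nu(A)^{1/2}.\tag{C.4}
$$

*Tails.* By LAN, there are $a$ and $k_*$ such that $A_k=\{a<|\delta_k^{-1}\theta|\le\beta a\}$ is $k$-separated for all $k\ge k_*$. The test rejects when $\sup_{A_k}R_k>\frac1{16}$. Enlarging $k_*$, we may assume that $\pi$ is uniformly bounded on these sets.

Fix $\varepsilon>0$ so that $|\theta|<\varepsilon$ implies $|\delta_k^{-1}\theta|\le a$ for $k_*\le k<2k_*$. Let $k_j=\lfloor n/2^j\rfloor$. By the bound on the rates, the sets $A_{k_j}$ with $k_j\ge k_*$ cover $\{|\delta_n^{-1}\theta|>a,\ |\theta|<\varepsilon\}$, and $|\delta_n^{-1}\theta|\le\beta^{j+1}a$ on $A_{k_j}$.

Set $d\nu_n=(1+|\delta_n^{-1}\theta|^2)\,\pi(\theta)\,d\theta/\det\delta_n$. For $M\ge a$ and $n\ge k_*$, (C.4) gives

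$$
\mathbb E\Big(\int_{|\delta_n^{-1}\theta|>M,\ |\theta|<\varepsilon}R_n\,d\nu_n\Big)^{1/2}\le C\sum_{j:\,\beta^{j+1}a>M}2^{-2^j}\beta^{j(D+2)/2}.
$$

The right side does not depend on $n$ and vanishes as $M\to\infty$.

By Assumption 2, $\{|\theta|\ge\varepsilon\}$ is $k$-separated for some fixed $k$. Condition on the first $n_0$ observations, and apply (C.4) to the remaining ones with $\nu=R_{n_0}\nu_n$. The mass of this measure grows at most polynomially by Assumption 1. Hence $\int_{|\theta|\ge\varepsilon}R_n\,d\nu_n\to0$ in probability.

*Conclusion.* With $\theta=\delta_n(h+\Delta_n)$, the density $\tilde p_n(h)$ is proportional to

$$
R_n(\theta)\,e^{-\Delta_n^\top V\Delta_n/2}\,\pi(\theta)/\pi(0).
$$

By LAN, its logarithm converges in probability to $-h^\top Vh/2$, uniformly on compact sets. The tail bounds and $\Delta_n=O_P(1)$ extend the convergence of this function to $L^1((1+|h|^2)\,dh)$. Normalizing gives (C.3). ∎

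**Proof of Theorem 5.** Every subsequence has a further subsequence along which (C.3) holds almost surely for all compact $K$. We may therefore argue deterministically. The change of variables acts on each coordinate separately, so $\tilde q_n$ minimizes

$$
F_n(r)=\mathrm{KL}(r\|\tilde p_n)+\lambda_n\Xi(r).
$$

Take any $r$ with $G(r)$ and $\Xi(r)$ finite, and let $r^M$ be $r$ conditioned on $[-M,M]^D$. By dominated convergence, as $M\to\infty$,

$$
\mathrm{KL}(r^M\|\gamma)\to\mathrm{KL}(r\|\gamma),\qquad \Xi(r^M)\le\mathrm{KL}\Big(r^M\,\Big\|\prod_ir_i\Big)\to\Xi(r).
$$

If $\lambda=\infty$, both $r$ and $r^M$ are products. In every case, (C.3) gives $F_n(r^M)\to G(r^M)$ for fixed $M$. Hence

$$
\limsup_nF_n(\tilde q_n)\le\min G<\infty.
$$

By (2.2), the marginals of $\tilde q_n$ are then at most a fixed multiple of those of $\tilde p_n$. With (C.3), this makes $|h|^2$ uniformly integrable under $\tilde q_n$. The sequence is therefore relatively compact in $W_2$.

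By lower semicontinuity, every limit point $r$ satisfies $G(r)\le\limsup_nF_n(\tilde q_n)\le\min G$. Lemma 7 gives $r=\gamma_\lambda$. ∎
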